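# Sharp limit theorems for sparse clustering of extremes in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse clustering describes tail dependence by projecting large observations onto the simplex and counting how many land on each face. Meyer and Wintenberger (2024) gave a functional central limit theorem for these counts, indexed by the threshold, in fixed dimension and under hidden regular variation. We remove both restrictions. For an arbitrary law, and under a growth condition of optimal order, finitely many standardized counts have a continuous functional limit if and only if their Gaussian counterparts do. We then treat all unions of faces at once. Under a logarithmic sparsity condition, which is also optimal, we obtain an explicit necessary and sufficient condition for convergence with no bound on the dimension. Finally we settle the case of independent Pareto($\alpha$) marginals. The count of a cluster $\beta$ with $|\beta|\ge2$ satisfies the functional limit theorem exactly when $\alpha(|\beta|-1)<1$ and its mean grows faster than $(\log\log n)^2$.

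*Keywords:* chaining, Euclidean projection onto the simplex, high-dimensional extremes, regular variation

## 1 Introduction

This article deals with the fluctuations of the counts that underlie sparse clustering for extremes. A nonnegative random vector $\mathbf X$ is regularly varying if the law of $\mathbf X/u$ given $|\mathbf X|>u$ converges, as $u\to\infty$, to that of $Y\boldsymbol\Theta$. Here $|\cdot|$ is the $\ell^1$-norm, $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$, and the spectral vector $\boldsymbol\Theta$ has norm one and is independent of $Y$. Meyer and Wintenberger (2021, 2024) read the tail dependence of $\mathbf X$ from the support of the Euclidean projection of $\mathbf X/u$ onto the simplex. This support is called a *cluster*. Their algorithm MUSCLE counts the observations in each cluster, pools some of the counts, and compares the results over a range of thresholds.

Theorem 1 of Meyer and Wintenberger (2024) states that the standardized counts, pooled or not, are asymptotically Gaussian as processes in the threshold. It requires a fixed dimension and hidden regular variation on a cone attached to each cluster. It also requires that the observed clusters eventually coincide with those whose expected count diverges.

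Butsch and Fasen-Hartmann (2025) build further information criteria on this theorem. Butsch and Fasen-Hartmann (2026) let the dimension grow and prove consistency of these criteria under assumptions placed directly on the limits of the counts. High-dimensional Gaussian approximations are available for the stable tail dependence function (Bücher et al. (2026)) and for general sums (Chernozhukov et al. (2017, 2026)). Their bounds involve the logarithm of the number of statistics, whereas there are $2^{2^d-1}$ ways to pool clusters in dimension $d$.

Our first result (Theorem 1) keeps the setting of finitely many standardized counts and drops all three requirements. Let $m$ be the expected count of a group of clusters, and let $J$ be the expected number of visits it receives as the threshold moves. If $\log J=O(\sqrt m)$, the functional limit theorem holds if and only if it holds for the corresponding Gaussian processes. The order $\sqrt m$ cannot be increased. Hidden regular variation gives $J=O(m)$, so the original theorem follows, with a correction to its limit process.

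Our second result (Theorem 2) concerns all groups simultaneously, in a dimension that may grow at any speed or be infinite. Slightly more than a logarithmic moment of the cluster size replaces the bound on the dimension. Convergence is then equivalent to an explicit condition on the expected counts at single thresholds. The sparsity condition cannot be weakened, however slowly the dimension grows (Theorem 3). We also find the exact range of the limit theorem for independent Pareto marginals, where hidden regular variation in the above sense fails (Theorem 4).

Several ideas come from the general theory of empirical processes. Theorem 1 is a rare-event counterpart, for triangular arrays, of the criteria of Giné and Zinn (1984) and Talagrand (1988) for a fixed class of sets. Its proof uses the theorem of Bednorz and Latała (2014). For one fixed discrete law, the condition of Theorem 2 goes back to Borisov (1981) and Durst and Dudley (1981). The main step towards Theorem 2 is an exponential bound on the increments of the *centered* $\ell^1$-error. Chaining a centered norm is the strategy of the matrix deviation inequality (Liaw et al. (2017)), and we end the chain with brackets as in Ossiander (1987). Theorem 3 adapts the classical lower bound for stationary Gaussian processes (Fernique (1975)).

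**Outline of the paper.** Section 2 describes how clusters change with the threshold. Section 3 treats finitely many groups and Section 4 all groups at once. Section 5 is devoted to independent Pareto marginals. All proofs are gathered in the Supplementary Material, which follows the references.

## 2 Preliminaries

### 2.1 Notation

We work in the cone $\ell^1_+$ of summable nonnegative sequences and embed $\mathbb R^d_+$ in it by adding zeros. The set of clusters $\mathcal P$ consists of the finite nonempty subsets of $\{1,2,\dots\}$. A *group* is a subset of $\mathcal P$. We put $L_r=2^{2^r}$ and fix $I=[1,\tau]$ with $\tau>1$. The letters $C,c$ denote positive constants that may change from line to line.

Weak convergence and outer expectations are understood as in van der Vaart and Wellner (1996). Processes $\xi_n$ are *asymptotically equicontinuous* if $\sup_{|s-t|\le\delta_n}|\xi_n(s)-\xi_n(t)|\to0$ in probability for every $\delta_n\to0$. This property and finite-dimensional convergence are together equivalent to weak convergence in $\ell^\infty(I)$ to a process with continuous paths.

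### 2.2 Evolution of the cluster with the threshold

For $0<v<|\mathbf x|$, the projection of $\mathbf x/v$ onto the simplex is $(\mathbf x-\lambda)_+/v$, where $\lambda>0$ solves $\sum_j(x_j-\lambda)_+=v$ (Duchi et al. (2008)). We write $S(\mathbf x/v)=\{j:x_j>\lambda\}$ for its support, and set $S(\mathbf x/v)=\emptyset$ if $v\ge|\mathbf x|$.

The number $\lambda$ decreases strictly with $v$, and the support equals $\beta$ exactly when $\max_{j\notin\beta}x_j\le\lambda<\min_{j\in\beta}x_j$. With
$$
a_\beta(\mathbf x)=\sum_{j\in\beta}\Big(x_j-\min_{i\in\beta}x_i\Big),\qquad b_\beta(\mathbf x)=\sum_{j\in\beta}\Big(x_j-\max_{i\notin\beta}x_i\Big),
$$
this gives the following lemma. Its equivalence is due to Meyer and Wintenberger (2021).

**Lemma 1.** *For $\beta\in\mathcal P$, we have $S(\mathbf x/v)=\beta$ if and only if $a_\beta(\mathbf x)<v\le b_\beta(\mathbf x)$ and $v<|\mathbf x|$. The sets $S(\mathbf x/v)$ increase with $v\in(0,|\mathbf x|)$.*

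Let $\mathbf X_1,\dots,\mathbf X_n$ be iid copies of $\mathbf X\in\ell^1_+$, whose law may depend on $n$. Let $u_n>0$ and $k=n\mathbb P(|\mathbf X|>u_n)$. In all asymptotic statements, $k\to\infty$ and $k/n\to0$. For $t\in I$ put $S_t=S(\mathbf X/(u_nt))$ and
$$
T_n(t,\mathcal B)=\sum_{i=1}^n\mathbf 1\{S(\mathbf X_i/(u_nt))\in\mathcal B\},\qquad m_n(t,\mathcal B)=n\mathbb P(S_t\in\mathcal B).
$$
Up to a constant rescaling of $u_n$, our $t$ is the inverse of the index $x$ of Meyer and Wintenberger (2024).

By Lemma 1, the set $\{t\in I:S_t=\beta\}$ is an interval. If it is nonempty we call it the *visit* to $\beta$. The expected number of visits to a group is
$$
J_n(\mathcal B)=\sum_{\beta\in\mathcal B}n\mathbb P\big(|\mathbf X|>u_n,\ S_t=\beta\text{ for some }t\in I\big).
$$
Since the visited clusters are nested, $J_n(\mathcal B)\le dk$ in dimension $d$.

### 2.3 Hidden regular variation

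Consider a fixed law on $\mathbb R^d_+$. From their Assumption 1, Meyer and Wintenberger (2024, Supplement, Section 1.1) derive that
$$
\frac{\mathbb P(S(\mathbf X/(ut))=\beta)}{\mathbb P(b_\beta(\mathbf X)\ge u)}\to c_\beta\,t^{-\alpha(\beta)},\qquad u\to\infty,\quad t>0, \tag{2.1}
$$
with $c_\beta,\alpha(\beta)>0$. For $\beta=\{1,\dots,d\}$ we read $b_\beta(\mathbf x)=|\mathbf x|$. We refer to their assumption only through (2.1).

**Remark 1.** Condition (2.1) conflicts with sparsity. Suppose $\mathbf X$ is regularly varying and $\boldsymbol\Theta$ is supported in $\beta$ with positive probability. On that event $b_\beta(\boldsymbol\Theta)=1$, so the denominator in (2.1) is of order $\mathbb P(|\mathbf X|>u)$. Then (2.1) forces $\mathbb P(S(Y\boldsymbol\Theta)=\beta)>0$. For iid Pareto marginals, (2.1) therefore fails for every $\beta$ with $|\beta|\ge2$.

## 3 Asymptotic analysis of finitely many groups

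Fix an integer $q$ and groups $\mathcal B_1,\dots,\mathcal B_q$, which may depend on $n$. With $m_{n,j}=\sup_{t\in I}m_n(t,\mathcal B_j)$, define $\mathbf Z_n=(Z_{n,j})_{j\le q}$ by
$$
Z_{n,j}(t)=\frac{T_n(t,\mathcal B_j)-m_n(t,\mathcal B_j)}{\sqrt{m_{n,j}}}.
$$
Let $\mathbf W_n$ be the centered Gaussian process with
$$
\mathbb E[W_{n,i}(s)W_{n,j}(t)]=\frac{n\mathbb P(S_s\in\mathcal B_i,\ S_t\in\mathcal B_j)}{\sqrt{m_{n,i}m_{n,j}}}.
$$
Each coordinate is taken continuous for its own $L^2$-distance, which is possible when $J_n(\mathcal B_j)<\infty$.

**Theorem 1.** *Assume that, for $j=1,\dots,q$,*
$$
m_{n,j}\to\infty\qquad\text{and}\qquad\log J_n(\mathcal B_j)=O(\sqrt{m_{n,j}}). \tag{3.1}
$$
*Then $\mathbf Z_n$ is asymptotically equicontinuous if and only if $\mathbf W_n$ is. For any process $\mathbf G$ with continuous paths, $\mathbf Z_n\overset d\to\mathbf G$ in $\ell^\infty(I)^q$ if and only if $\mathbf W_n\overset d\to\mathbf G$.*

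No form of regular variation is assumed. In dimension $d_n$, the second part of (3.1) holds as soon as $\log(kd_n)=O(\sqrt{m_{n,j}})$. The limit theorem is then decided by probabilities at two thresholds. For instance, by Dudley's bound, equicontinuity holds if $\mathbb E(W_{n,j}(s)-W_{n,j}(t))^2\le C|\log|s-t||^{-1-\varepsilon}$ for $|s-t|\le1/2$.

**Remark 2.** The order in (3.1) is optimal. Let $m_n\to\infty$ and $\lambda_n\to\infty$ with $\lambda_n\sqrt{m_n}\le\frac12\log n$. There are bivariate laws and a cluster with $m_{n,1}\sim m_n$ and $\log J_n=O(\lambda_n\sqrt{m_n})$ for which $\mathbf W_n$ converges to a continuous process and $\mathbf Z_n$ does not.

**Corollary 1.** *Consider a fixed law on $\mathbb R^d_+$ and fixed groups all of whose clusters satisfy (2.1) and $m_n(1,\beta)\to\infty$. Then $\mathbf Z_n$ is asymptotically equicontinuous. Every subsequence has a further subsequence converging to a continuous centered Gaussian process. For disjoint groups, the coordinates of this process at a common threshold are independent.*

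This is Theorem 1 of Meyer and Wintenberger (2024), without the assumption on the observed clusters. Their normalization differs from ours by equicontinuous deterministic factors bounded away from $0$ and $\infty$. Their second assertion follows because their bias condition makes the change of centering negligible.

**Remark 3.** The limit is described there as constant in the threshold. This needs correcting. For one cluster and $s<t$, the correlation of $W_n(s)$ and $W_n(t)$ is at most
$$
\sqrt{m_n(t,\beta)/m_n(s,\beta)}\to(s/t)^{\alpha(\beta)/2}<1 .
$$
The stated limit at each fixed threshold is unaffected.

## 4 Asymptotic analysis of all groups

When groups are chosen from the data, all of them must be controlled together. Put
$$
V_n(t,\mathcal B)=\frac{T_n(t,\mathcal B)-m_n(t,\mathcal B)}{\sqrt k},\qquad \mathbf V_n(t)=(V_n(t,\beta))_{\beta\in\mathcal P}\in\ell^1(\mathcal P).
$$
We have $\sup_{\mathcal B}|V_n(t,\mathcal B)|\le|\mathbf V_n(t)|\le2\sup_{\mathcal B}|V_n(t,\mathcal B)|$. Convergence uniformly over thresholds and groups is thus convergence in the space $\ell^\infty(I,\ell^1)$ of bounded functions from $I$ to $\ell^1(\mathcal P)$.

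### 4.1 A bound free of the dimension

The *height* of a group is the largest number of its members that form a chain for inclusion. Define
$$
H_n(\ell)=\inf_{\mathcal C}\ \sup_{t\in I}\ \mathbb P\big(S_t\in\mathcal P\setminus\mathcal C\ \big|\ |\mathbf X|>u_n\big),
$$
where $\mathcal C$ runs over the groups of height at most $\ell$. One may take for $\mathcal C$ any $\ell$ clusters, or all clusters of size at most $\ell$. In particular,
$$
H_n(\ell)\le\sup_{t\in I}\mathbb P\big(|S_t|>\ell\ \big|\ |\mathbf X|>u_n\big). \tag{4.1}
$$
For a nonincreasing function $H\ge0$ let
$$
\Lambda(H)=1+\sum_{\ell\ge2}\frac{\sqrt{H(\ell)}}{\ell\sqrt{\log\ell}} .
$$

**Proposition 1.** *There is a universal constant $C$ such that, for every law of $\mathbf X$ and all $n,u_n$ with $k\ge1$,*
$$
\mathbb E\sup_{t\in I}\Big|\,|\mathbf V_n(t)|-\mathbb E|\mathbf V_n(t)|\,\Big|\le C\Lambda(H_n).
$$

The mean $\mathbb E|\mathbf V_n(t)|$ can be very large when many clusters carry mass. Proposition 1 shows that the supremum over thresholds adds to it a term depending on sparsity alone.

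### 4.2 Asymptotic normality

**Assumption 1.** There is a nonincreasing $H$ with $\Lambda(H)<\infty$ and $H_n\le H$ for all $n$.

By (4.1) and Markov's inequality, this holds if $\mathbb E[\log^{1+\varepsilon}(1+|S_t|)\mid|\mathbf X|>u_n]$ is bounded in $n$ and $t$ for some $\varepsilon>0$.

To identify the limit we assume regular variation along the array:
$$
\mathbb P(\mathbf X/u_n\in\cdot\mid|\mathbf X|>u_n)\overset w\to\mathbb P(Y\boldsymbol\Theta\in\cdot)\quad\text{in }\ell^1_+ . \tag{4.2}
$$
Let $p^*(\beta)=\mathbb P(S(Y\boldsymbol\Theta)=\beta)$, and let $G$ be the centered Gaussian process with
$$
\mathbb E[G(s,\mathcal B)G(t,\mathcal B')]=\mathbb P\big(S(Y\boldsymbol\Theta/s)\in\mathcal B,\ S(Y\boldsymbol\Theta/t)\in\mathcal B'\big).
$$

**Theorem 2.** *Let Assumption 1 and (4.2) hold.*

1. *For any fixed groups $\mathcal B_1,\dots,\mathcal B_q$, finite or infinite, $(V_n(\cdot,\mathcal B_j))_{j\le q}$ converges weakly in $\ell^\infty(I)^q$ to a continuous version of $(G(\cdot,\mathcal B_j))_{j\le q}$.*
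2. *The process $\mathbf V_n$ converges weakly in $\ell^\infty(I,\ell^1)$ to a process with continuous paths if and only if*
$$
\inf_{F\subset\mathcal P\text{ finite}}\ \limsup_{n\to\infty}\ \sup_{t\in I}\ \frac1{\sqrt k}\sum_{\beta\notin F}\min\Big\{m_n(t,\beta),\sqrt{m_n(t,\beta)}\Big\}=0. \tag{4.3}
$$
*The limit is then a version of $G$.*

In (4.3) the supremum stands outside the sum. The condition involves one threshold at a time, and the clusters that contribute may change completely with $t$. If the expected counts are dominated, Assumption 1 can be dropped.

**Corollary 2.** *Assume (4.2) and $m_n(t,\beta)\le Ckp^*(\beta)$ for all $n,t,\beta$, as is the case for $\mathbf X=Y\boldsymbol\Theta$ and $u_n\ge1$. Then the convergence in part 2 of Theorem 2 holds if and only if $\sum_\beta\sqrt{p^*(\beta)}<\infty$.*

**Remark 4.** Suppose that (4.2) and this convergence hold. Let $\hat t\in I$ be any data-driven threshold converging in probability to a constant. Put $\hat k=T_n(\hat t,\mathcal P)$ and $p_n(t,\beta)=m_n(t,\beta)/m_n(t,\mathcal P)$. Then
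$$
T_n(\hat t,\cdot)-\hat k\,p_n(\hat t,\cdot)=\sqrt k\,\big\{\mathbf V_n(\hat t)-V_n(\hat t,\mathcal P)\,p_n(\hat t,\cdot)\big\}.
$$
By Slutsky's lemma, the left side divided by $\sqrt{\hat k}$ converges in $\ell^1$ to a centered Gaussian vector with covariance $\operatorname{Diag}(p^*)-p^*p^{*\top}$.

### 4.3 Optimality of the sparsity condition

**Theorem 3.** *Let $H\ge0$ be nonincreasing with $\Lambda(H)=\infty$, and let $d_n\to\infty$. There are regularly varying vectors $\mathbf X\in\mathbb R^{d_n}_+$ and a fixed group $\mathcal B$ with the following property. Whenever $u_n\to\infty$ and $n/u_n\to\infty$, condition (4.2) holds and, for large $n$, the right side of (4.1) is at most $H(\ell)$ for all $\ell$, but*
$$
\sup_{t\in I}V_n(t,\mathcal B)\to\infty\quad\text{in probability.}
$$

## 5 Independent Pareto marginals

We finally let $d$ be fixed and the coordinates of $\mathbf X$ be independent with $\mathbb P(X_j>x)=x^{-\alpha}$, $x\ge1$. Clusters with two or more coordinates have no mass in the limit. They are the biased clusters that MUSCLE seeks to discard, and by Remark 1 they violate (2.1).

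**Theorem 4.** *Let $|\beta|\ge2$ and $m_n(1,\beta)\to\infty$. The process*
$$
\widetilde Z_n(t)=\frac{T_n(t,\beta)-m_n(t,\beta)}{\sqrt{m_n(t,\beta)}},\qquad t\in I,
$$
*converges weakly in $\ell^\infty(I)$ to a process with continuous paths if and only if*
$$
\alpha(|\beta|-1)<1\qquad\text{and}\qquad\frac{m_n(1,\beta)}{(\log\log n)^2}\to\infty .
$$
*The limit is then centered Gaussian, with covariance $\Gamma(s,t)/\sqrt{\Gamma(s,s)\Gamma(t,t)}$ for $s\le t$, where $\Gamma$ is given in (S.9). If $\alpha(|\beta|-1)\ge1$, the values of $\widetilde Z_n$ at distinct thresholds are asymptotically independent standard normal variables.*

Thus a diverging expected count does not suffice for a functional limit. In the standard case $\alpha=1$, every biased count with diverging mean behaves like white noise in the threshold.

## 6 Conclusion

The functional limit theorem for sparse clustering needs neither a fixed dimension nor hidden regular variation. For finitely many groups it reduces to a Gaussian question under (3.1). For all groups together it is equivalent to (4.3) under regular variation and Assumption 1. Condition (3.1) and Assumption 1 are optimal over the classes of laws they describe, although a particular law may need less, as Theorem 4 illustrates. Our counts are centered at their expectations, so centering at $p^*$ still requires control of the bias.

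## References

Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180**, 1167–1203.

Borisov, I. S. (1981). Some limit theorems for empirical distributions. *Abstracts of the Third Vilnius Conference on Probability Theory and Mathematical Statistics* **1**, 71–72.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Butsch, L. and Fasen-Hartmann, V. (2025). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

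Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Duchi, J., Shalev-Shwartz, S., Singer, Y. and Chandra, T. (2008). Efficient projections onto the $\ell_1$-ball for learning in high dimensions. *Proc. 25th ICML*, 272–279.

Durst, M. and Dudley, R. M. (1981). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.* **1**, 109–115.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480**, 1–96.

Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12**, 929–989.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Lecture Notes in Math.* **2169**, 277–299.

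Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. *Adv. Appl. Probab.* **53**, 1115–1148.

Meyer, N. and Wintenberger, O. (2024). Multivariate sparse clustering for extremes. *J. Amer. Statist. Assoc.* **119**, 1911–1922. arXiv:2007.11848.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15**, 897–919.

Talagrand, M. (1988). Donsker classes of sets. *Probab. Theory Related Fields* **78**, 169–191.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

---

# Supplementary Material: Proofs

## S.1 Tools and a consequence of Lemma 1

We use the following facts on centered Gaussian processes (Ledoux and Talagrand (1991), Chapters 3 and 11).

- *Sudakov–Fernique:* larger $L^2$-increments give a larger expected supremum.
- *Sudakov:* $N$ variables at mutual $L^2$-distances at least $\varepsilon$ have expected maximum at least $c\varepsilon\sqrt{\log N}$.
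- *Dudley:* the expected modulus of continuity at $L^2$-distance $\delta$ is at most $C\int_0^\delta\sqrt{\log 2N(\varepsilon)}\,d\varepsilon$, where $N(\varepsilon)$ is the covering number.
- *Concentration:* the centered supremum is subgaussian, with parameter the largest standard deviation.

If $N_1,\dots,N_Q$ are binomial or Poisson variables with means at most $\Delta$, Jensen's inequality gives
$$
\mathbb E\max_iN_i\le(\log Q+e^\theta\Delta)/\theta,\qquad\theta>0. \tag{S.1}
$$

**Lemma 2.** *Let $\mathcal C\subset\mathcal P\cup\{\emptyset\}$ with $J=J_n(\mathcal C)<\infty$. There is a nondecreasing $\chi:I\to[0,2J]$ such that, on any subinterval of $I$, the expected number of observations entering or leaving a member of $\mathcal C$ is at most the oscillation of $\chi$. For each $\Delta>0$, the set $I$ splits into at most $1+2J/\Delta$ intervals on which this oscillation is at most $\Delta$.*

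*Proof.* On the event $|\mathbf X|>u_n$, give each visited $\beta\in\mathcal C$ the score $0$ before its visit, $1$ during it and $2$ after it. All other scores are $0$. The total score $K_t$ is nondecreasing and integer-valued, and it increases at each entry or exit. Take $\chi(t)=n\mathbb EK_t$. Then $n\mathbb P(K_s\ne K_t)\le|\chi(t)-\chi(s)|$, and we let $s,t$ tend to the ends of the subinterval. The level sets of $\lfloor\chi/\Delta\rfloor$ form the partition. ∎

## S.2 Proof of Theorem 1

The summands of $\mathbf Z_n$ tend uniformly to zero, their total variances are at most $1$, and the covariances of $\mathbf Z_n$ and $\mathbf W_n$ differ by at most $k/n$. By Lindeberg's theorem along subsequences, the two processes have the same finite-dimensional limits. It remains to compare equicontinuity, which can be done one coordinate at a time. We drop the index $j$ and write $m=m_{n,j}$ and $J=J_n(\mathcal B)\ge m$.

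**1. Comparison for finite classes.** For a finite class $\mathcal F$ of functions with values in $\{-1,0,1\}$, put
$$
\mathsf r(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_{i\le n}\varepsilon_if(\mathbf X_i),\qquad\mathsf g(\mathcal F)=\mathbb E\max_{f\in\mathcal F}W(f),\qquad L=\log|\mathcal F|.
$$
Here the $\varepsilon_i$ are independent random signs, and $W$ is centered Gaussian with covariance $n\mathbb E[f(\mathbf X)f'(\mathbf X)]$. We claim that
$$
\mathsf r\le C_0(\mathsf g+L),\qquad\mathsf g\le C_0(\mathsf r+L). \tag{S.2}
$$
We may assume $|\mathcal F|\ge2$. Let $A=\{(f(\mathbf X_i))_{i\le n}:f\in\mathcal F\}$. Given the sample, let $\hat{\mathsf r}=\mathbb E\max_{a\in A}\sum_i\varepsilon_ia_i$, and define $\hat{\mathsf g}$ likewise with standard normal multipliers. Jensen's inequality gives $\hat{\mathsf r}\le\sqrt{\pi/2}\,\hat{\mathsf g}$.

The theorem of Bednorz and Latała (2014) states that $A\subset A_1+A_2$, where the elements of $A_1$ have $\ell^1$-norm at most $C\hat{\mathsf r}$ and the expected Gaussian supremum over $A_2$ is at most $C\hat{\mathsf r}$. Write each $a\in A$ as $a_1+a_2$ accordingly, and let $\bar a_2$ be $a_2$ clipped coordinatewise to $[-1,1]$. By Sudakov–Fernique, clipping does not increase the Gaussian supremum. Coordinatewise, $|a-\bar a_2|\le\min(|a_1|,2)$, so $\|a-\bar a_2\|_2^2\le C\hat{\mathsf r}$. Hence
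$$
\hat{\mathsf g}\le C\hat{\mathsf r}+C\sqrt{\hat{\mathsf r}L}\le C(\hat{\mathsf r}+L).
$$

Next let $\rho^2(f,f')=n\mathbb E(f-f')^2(\mathbf X)$ and $\hat\rho^2(f,f')=\sum_i(f-f')^2(\mathbf X_i)$. The summands lie in $[0,4]$, so Chernoff's bound gives $\mathbb Ee^{(\hat\rho^2-2\rho^2)/8}\le1$ and $\mathbb Ee^{(\rho^2-2\hat\rho^2)/8}\le1$. The maximum $D\ge0$ of $\hat\rho^2-2\rho^2$ and $\rho^2-2\hat\rho^2$ over all pairs therefore satisfies $\mathbb ED\le CL$.

Apply Sudakov–Fernique after adding an independent $\mathcal N(0,D/2)$ variable at each index of the dominating process. This gives $\hat{\mathsf g}\le\sqrt2\,\mathsf g+\sqrt{DL}$ and $\mathsf g\le\sqrt2\,\hat{\mathsf g}+\sqrt{DL}$. Taking expectations proves (S.2).

**2. Improvement of the comparison.** Let $\mathcal F_\Delta$ be a maximal subset of $\mathcal F$ whose distinct elements satisfy $\rho^2>\Delta$.

Take first $\Delta=K(\mathsf r+1)$. Suppose $\mathcal F_\Delta$ contains $\lceil e^{\mathsf r+1}\rceil$ functions. Sudakov's bound and (S.2), applied to these functions, give $c\sqrt K(\mathsf r+1)\le2C_0(\mathsf r+1)$. This is false for a large universal $K$, so $\log|\mathcal F_\Delta|\le\mathsf r+1$. Applying (S.2) to $\mathcal F_\Delta$ and approximating each $f$ by a nearest element of $\mathcal F_\Delta$, we get
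$$
\mathsf g\le C(\mathsf r+1)+C\sqrt{(\mathsf r+1)L}. \tag{S.3}
$$

Take now $\Delta=\mathsf g+1$. Sudakov's bound gives $\log|\mathcal F_\Delta|\le C\mathsf g$, so $\mathsf r(\mathcal F_\Delta)\le C\mathsf g$. The number of observations at which $f$ differs from its nearest element is binomial with mean at most $\Delta$. By (S.1),
$$
\mathsf r\le Ce^\theta(\mathsf g+1)+2L/\theta,\qquad\theta\ge1. \tag{S.4}
$$

**3. Equicontinuity on a grid.**

**Lemma 3.** *Let $m\to\infty$ and let $\mathcal G_n\subset I$ be finite with $\log|\mathcal G_n|=O(\sqrt m)$. Then $Z_n$ is asymptotically equicontinuous on $\mathcal G_n$ if and only if $W_n$ is.*

*Proof.* Let $f_t(\mathbf x)=\mathbf 1\{S(\mathbf x/(u_nt))\in\mathcal B\}$. Given $\delta_n\to0$, put $\mathcal F=\{f_s-f_t:s,t\in\mathcal G_n,\ |s-t|\le\delta_n\}$.

For both moduli of continuity, convergence to zero in probability is equivalent to convergence in mean. For $W_n$ this follows from Gaussian concentration. For $Z_n$, whose summands are bounded by $2/\sqrt m$, apply the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991), Proposition 6.8) to the difference of two independent copies, and then Jensen's inequality.

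Moreover $\sqrt n\max_{\mathcal F}|\mathbb Ef(\mathbf X)|\le m/\sqrt n=o(\sqrt m)$. By the symmetrization inequalities, the modulus of $Z_n$ thus vanishes if and only if $\mathsf r=o(\sqrt m)$. That of $W_n$ vanishes if and only if $\mathsf g=o(\sqrt m)$. Since $L=O(\sqrt m)$, these two conditions are equivalent by (S.3) and (S.4), where we let $n\to\infty$ and then $\theta\to\infty$. ∎

**4. Conclusion.** Apply Lemma 2 to $\mathcal B$ with $\Delta=1$, and refine the partition so that its intervals have length at most $\tau/m$. There are $Q\le CJ$ intervals. Let $\mathcal G_n$ contain one point of each.

By (S.1), the expected largest oscillation of $Z_n$ on these intervals is at most $\{1+(\log Q+e^\theta)/\theta\}/\sqrt m$ for every $\theta$. By (3.1) it tends to zero.

For $W_n$ we have
$$
\mathbb E(W_n(s)-W_n(t))^2\le|\chi(s)-\chi(t)|/m. \tag{S.5}
$$
By Dudley's bound this justifies the choice of version in Section 3. Comparison with Brownian motion bounds the expected oscillation on each interval by $C/\sqrt m$. By concentration, the expected largest oscillation is at most $C\sqrt{\log(2Q)/m}\to0$.

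For both processes, equicontinuity on $I$ is therefore equivalent to equicontinuity on $\mathcal G_n$, and Lemma 3 concludes. ∎

## S.3 Proof of Remark 2

We drop the index $n$ and take $u_n=1$, $\beta=\{1,2\}$, $N=\lfloor e^{\lambda\sqrt m}\rfloor$ and $D=\sqrt m/\lambda^2$. Choose $N$ disjoint intervals $(a_i,b_i)\subset I$. The point $\mathbf x_i=\frac12(b_i+a_i,\,b_i-a_i)$ visits $\beta$ exactly on $(a_i,b_i)$, and the point $(\tau,\tau)$ visits it on all of $I$.

Let $\mathbf X$ equal $(\tau,\tau)$ with probability $m/n$, each $\mathbf x_i$ with probability $D/n$, and $\mathbf 0$ otherwise. Then $k=J_n=m+ND=o(n)$ and $m_{n,1}=m+D$.

We have $\mathbb E\sup_t|W_n(t)-W_n(1)|\le C\sqrt{D\log N/m}\le C/\sqrt\lambda$, so $W_n$ converges to a constant process. On the other hand, put $y=\lceil\sqrt m\rceil$. Each $\mathbf x_i$ is observed at least $y$ times with probability at least
$$
(D/y)^ye^{-2D}\ge e^{-C\sqrt m\log\lambda}.
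$$
Multiplied by $N$, this tends to infinity. Multinomial counts are negatively associated, so some $\mathbf x_i$ is observed at least $y$ times with probability tending to one. On that event $\sup_tZ_n(t)-Z_n(1)\ge1-o(1)$. Thus $Z_n$ does not converge to the constant process, which is its only possible continuous limit. ∎

## S.4 Proof of Corollary 1

By (2.1), $J_n(\beta)\le n\mathbb P(b_\beta(\mathbf X)\ge u_n)=O(m_n(1,\beta))$. Hence $J_n(\mathcal B_j)=O(m_{n,j})$ and (3.1) holds. By (S.5), the covering numbers of $W_{n,j}$ are at most $1+C/\varepsilon^2$, uniformly in $n$.

For $s<t$, Lemma 1 gives
$$
\mathbb P(S_s=\beta\ne S_t)\le\mathbb P(u_ns\le b_\beta(\mathbf X)\le u_nt),
$$
and $\mathbb P(S_t=\beta\ne S_s)$ differs from the left side by $\mathbb P(S_t=\beta)-\mathbb P(S_s=\beta)$. By (2.1), both $v\mapsto\mathbb P(b_\beta(\mathbf X)\ge v)$ and $v\mapsto\mathbb P(S(\mathbf X/v)=\beta)$ are regularly varying. The uniform convergence theorem then yields $\mathbb E(W_{n,j}(s_n)-W_{n,j}(t_n))^2\to0$ whenever $s_n-t_n\to0$.

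By Dudley's bound $\mathbf W_n$ is asymptotically equicontinuous, and by Theorem 1 so is $\mathbf Z_n$. Prohorov's theorem gives the subsequential limits, which are Gaussian by Lindeberg's theorem. For disjoint groups the covariances of $\mathbf W_n$ at a common threshold vanish. ∎

## S.5 Proof of Proposition 1

We prove a more general inequality. Fix a group $\mathcal B$ and 1-Lipschitz functions $\phi_\beta$ with $\phi_\beta(0)=0$. Put
$$
\Phi(t)=\sum_{\beta\in\mathcal B}\phi_\beta(V_n(t,\beta)),\qquad\xi(t)=\Phi(t)-\mathbb E\Phi(t),
$$
$$
\varrho(s,t)^2=\frac nk\sum_{\beta\in\mathcal B}\mathbb P(\{S_s=\beta\}\triangle\{S_t=\beta\}),\qquad\epsilon_i^2=H_n(L_i)+2/L_i .
$$
We show that, for all $\delta\ge0$ and integers $r\ge0$,
$$
\mathbb E\sup_{\varrho(s,t)\le\delta}|\xi(s)-\xi(t)|\le C\Big(2^{r/2}\delta+\sum_{i\ge r}2^{i/2}\epsilon_i+\frac{2^r}{\sqrt k}+\sqrt{\frac kn}\Big). \tag{S.6}
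$$

**1. Poissonization.** Replace the sample size by an independent Poisson($n$) variable $N$, keeping the same centering. The $|N-n|$ observations added or removed include on average at most $\sqrt n\,k/n$ with norm above $u_n$. So $\mathbf V_n$ changes by at most $\sqrt{k/n}$ in expected $\ell^\infty(I,\ell^1)$-norm. This accounts for the last term in (S.6), and we work with the Poisson sample from now on.

**2. Increments of the centered statistic.**

**Lemma 4.** *For $|\theta|\le\sqrt k$, we have $\mathbb E\exp\{\theta(\xi(s)-\xi(t))\}\le\exp\{5\theta^2\varrho(s,t)^2\}$.*

*Proof.* The series defining $\Phi$ converges almost surely and in $L^1$. By Fatou's lemma we may take $\mathcal B$ finite. Merge $\emptyset$ and all clusters outside $\mathcal B$ into one label. Let $N_{\beta\beta'}$ count the extreme observations with label $\beta$ at $s$ and $\beta'$ at $t$. These are independent Poisson variables. Put $D=\Phi(s)-\Phi(t)$, and let $\mathcal A$ be the $\sigma$-field generated by the diagonal counts $N_{\beta\beta}$.

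*The observations that change label.* For $\beta\ne\beta'$, adding one to $N_{\beta\beta'}$ changes $D$ by at most $c_{\beta\beta'}=(\mathbf 1_{\mathcal B}(\beta)+\mathbf 1_{\mathcal B}(\beta'))/\sqrt k$, and
$$
\sum_{\beta\ne\beta'}c_{\beta\beta'}^2\,\mathbb EN_{\beta\beta'}\le2\varrho^2 .
$$
If $P,P'$ are independent Poisson($\mu$) variables, $f$ is $a$-Lipschitz and $|\theta|a\le2$, then
$$
\mathbb Ee^{\theta(f(P)-\mathbb Ef(P))}\le\mathbb E\cosh\{\theta a(P-P')\}=e^{2\mu(\cosh\theta a-1)}\le e^{2\mu\theta^2a^2}.
$$
Reveal the off-diagonal counts one at a time and apply this bound to each martingale difference. We obtain
$$
\mathbb E\big[e^{\theta(D-\mathbb E[D|\mathcal A])}\,\big|\,\mathcal A\big]\le e^{4\theta^2\varrho^2}.
$$

*The observations that keep their label.* The term of $D$ indexed by $\beta$ involves no diagonal count other than $N_{\beta\beta}$. Hence $\mathbb E[D|\mathcal A]=\sum_{\beta\in\mathcal B}\psi_\beta(N_{\beta\beta})$ for some functions $\psi_\beta$. The difference $V_n(s,\beta)-V_n(t,\beta)$ is independent of $\mathcal A$, so
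$$
|\psi_\beta|\le\sigma_\beta:=\|V_n(s,\beta)-V_n(t,\beta)\|_{L^2}.
$$
Since $\sum_\beta\sigma_\beta^2=\varrho^2$, Hoeffding's lemma gives $\mathbb Ee^{\theta(\mathbb E[D|\mathcal A]-\mathbb ED)}\le e^{\theta^2\varrho^2/2}$. The two bounds together prove the lemma. ∎

Consequently, the maximum of $|\xi(s)-\xi(t)|$ over $M$ pairs with $\varrho\le\varepsilon$ has mean at most
$$
C\big\{\varepsilon\sqrt{\log2M}+\log(2M)/\sqrt k\big\}. \tag{S.7}
$$

**3. Partitions.** For $i\ge0$, choose a group $\mathcal C$ of height at most $L_i$ that attains $H_n(L_i)$ up to $1/L_i$. By Lemma 1, $J_n(\mathcal C\cup\{\emptyset\})\le(L_i+1)k$. Lemma 2 with $\Delta=k/L_i$ gives a partition $\Pi_i$ of $I$ into at most $1+2L_i(L_i+1)\le L_i^4$ intervals. Choose a point in each interval, and let $\pi_it$ be the point chosen in the interval containing $t$.

If $S_t$ is not constant on an interval, then either it enters or leaves a member of $\mathcal C\cup\{\emptyset\}$ there, or it belongs to $\mathcal P\setminus\mathcal C$ at the chosen point. So the expected number of observations whose cluster changes on the interval is at most $k\epsilon_i^2$. In particular $\varrho(t,\pi_it)\le\sqrt2\,\epsilon_i$.

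**4. Chaining.** Let $r_1$ be the first $i\ge r$ with $k\epsilon_i^2\le2^i$. It exists because $\epsilon_i^2\le2$.

On an interval of $\Pi_{r_1}$, the oscillation of $\Phi$ is at most $2(N'+\mathbb EN')/\sqrt k$, where $N'$ counts the observations that change cluster there. By (S.1),
$$
\mathbb E\sup_t|\xi(t)-\xi(\pi_{r_1}t)|\le C2^{r_1}/\sqrt k .
$$
For $r\le i<r_1$, (S.7) gives
$$
\mathbb E\sup_t|\xi(\pi_{i+1}t)-\xi(\pi_it)|\le C(2^{i/2}\epsilon_i+2^i/\sqrt k).
$$
If $\varrho(s,t)\le\delta$ then $\varrho(\pi_rs,\pi_rt)\le\delta+3\epsilon_r$. These pairs contribute at most $C\{2^{r/2}(\delta+\epsilon_r)+2^r/\sqrt k\}$.

The terms in $1/\sqrt k$ add up to at most $C2^{r_1}/\sqrt k$. Either $r_1=r$, or $2^{r_1-1}/\sqrt k\le2^{(r_1-1)/2}\epsilon_{r_1-1}$ by minimality. This proves (S.6).

**5. Conclusion.** The sum of $1/(\ell\sqrt{\log\ell})$ over $L_i<\ell\le L_{i+1}$ is of order $2^{i/2}$. For nonincreasing $H\le1$ it follows that
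$$
\Lambda(H)\asymp1+\sum_{i\ge0}2^{i/2}\sqrt{H(L_i)}. \tag{S.8}
$$
Apply (S.6) with $\mathcal B=\mathcal P$, $\phi_\beta(x)=|x|$, $r=0$ and $\delta=\sqrt2$. For the Poisson sample $\Phi(1)$ is a sum of independent terms with total variance at most $1$, so by Step 1 we have $\mathbb E|\xi(1)|\le3$ for the original sample. Proposition 1 follows. ∎

## S.6 Proofs of Theorem 2 and Corollary 2

**1. Finite-dimensional distributions.** By Lemma 1, $S$ is locally constant at $\mathbf x$ unless $|\mathbf x|=1$ or $b_\beta(\mathbf x)=1$ for some $\beta$. For $\mathbf x=Y\boldsymbol\Theta/t$ this exception has probability zero.

Let $s_n\to s$ and $t_n\to t$. By (4.2), the conditional law of $(S_{s_n},S_{t_n})$ given $|\mathbf X|>u_n$ converges to the law of $(S(Y\boldsymbol\Theta/s),S(Y\boldsymbol\Theta/t))$. The state space is countable, so the convergence holds in total variation. This has three consequences, none of which uses Assumption 1:

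- by Lindeberg's theorem, the finite-dimensional distributions of $V_n$ converge to those of $G$;
- $\varrho(s_n,t_n)\to0$ whenever $s_n-t_n\to0$;
- $m_n(t,\cdot)/k\to t^{-\alpha}p^*$ in $\ell^1$, uniformly on $I$.

**2. Part 1.** Apply (S.6) with $\phi_\beta(x)=x$ and $\delta=\sup_{|s-t|\le\delta_n}\varrho(s,t)$, which tends to zero. Let $n\to\infty$ and then $r\to\infty$. By Assumption 1 and (S.8) the bound vanishes, which gives asymptotic equicontinuity.

**3. Sufficiency of (4.3).** Let $\omega_n(F)$ be the supremum over $t$ in (4.3). Take $\mathcal B=\mathcal P\setminus F$ and $\phi_\beta(x)=|x|$. A binomial variable with mean $m$ has mean absolute deviation at most $2\min(m,\sqrt m)$, so $\mathbb E\Phi(t)\le2\omega_n(F)$. For $m\le k$ we have $m\le\sqrt k\min(m,\sqrt m)$, so $\varrho^2\le2\omega_n(F)$ on $I\times I$. Since $\mathbb E\xi(1)=0$, (S.6) gives, for fixed $r$,
$$
\mathbb E\sup_t\sum_{\beta\notin F}|V_n(t,\beta)|\le2\omega_n(F)+C2^{r/2}\sqrt{\omega_n(F)}+C\sum_{i\ge r}2^{i/2}\epsilon_i+o(1).
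$$
Choose first $r$ and then $F$. The upper limit of the left side then tends to zero along some sequence of finite sets $F_j\uparrow\mathcal P$.

By part 1, the restriction of $\mathbf V_n$ to $F_j$ converges to that of $G$. By the portmanteau theorem, these restrictions of $G$ form a Cauchy sequence in $L^1(C(I,\ell^1))$. Their limit is a continuous version of $G$. Testing against bounded Lipschitz functions shows that $\mathbf V_n$ converges weakly to it.

**4. Necessity of (4.3).** Suppose $\mathbf V_n$ converges to a limit with continuous paths. By Step 1 of Section S.5 so does its Poisson version, which we now use. Let $\varepsilon>0$.

By Dini's theorem there is a finite $F$ such that, with probability above $1/2$, the $\ell^1$-norm of the limit outside $F$ has supremum below $\varepsilon$. We may also require $\sum_{\beta\notin F}p^*(\beta)<\varepsilon^2$. For large $n$ and every $t$, the variable $\Phi(t)=\sum_{\beta\notin F}|V_n(t,\beta)|$ then has median at most $\varepsilon$. By independence its variance is at most $m_n(t,\mathcal P\setminus F)/k\le\varepsilon^2$. Hence $\mathbb E\Phi(t)\le2\varepsilon$.

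For a Poisson($m$) variable $P$, Hölder's inequality and $\mathbb E(P-m)^4=m+3m^2$ give
$$
\mathbb E|P-m|\ge m/\sqrt{1+3m}\ge\tfrac12\min(m,\sqrt m).
$$
Therefore $\omega_n(F)\le4\varepsilon$. This step does not use Assumption 1 either. ∎

**5. Proof of Corollary 2.** Convergence implies (4.3) by Step 4. Fatou's lemma at $t=1$ then gives $\sum_\beta\sqrt{p^*(\beta)}<\infty$.

Conversely, let this sum be $\sigma<\infty$. Domination gives (4.3). Order the masses as $p_1^*\ge p_2^*\ge\cdots$. Then $\sqrt{p_\ell^*}\le\sigma/\ell$, and choosing the $\ell$ heaviest clusters gives
$$
H_n(\ell)\le C\sum_{j>\ell}p_j^*\le C\sigma^2/\ell .
$$
So Assumption 1 holds and Theorem 2 applies. ∎

## S.7 Proof of Theorem 3

**1. Construction.** Put $h_r=\frac14(1+2^{-r})\min\{H(L_{r+1}),2^{-r}\}$. This sequence decreases strictly to zero, $h_0\le1/2$, and $\sum_r2^{r/2}\sqrt{h_r}=\infty$ by (S.8). Since $\sqrt{h_r}\le\sum_{i\ge r}\sqrt{h_i-h_{i+1}}$, we also have
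$$
\sum_r2^{r/2}\sqrt{h_r-h_{r+1}}=\infty .
$$
Let $c_0=0$, $c_1=1-3h_0/2$ and $c_{L_r}=1-h_r$, and interpolate linearly between $L_r$ and $L_{r+1}$. Then $c_\ell$ increases strictly to $1$ and $1-c_\ell\le H(\ell)$ for $\ell\ge1$. For $\ell>L_r$ we have $c_\ell-c_{\ell-1}\le1/(2L_r)$ and $c_{\ell-1}\ge1/2$, so $c_\ell/c_{\ell-1}\le1+1/L_r$.

Set $\vartheta_j=\sum_{\ell\ge j}(c_\ell-c_{\ell-1})/\ell$. This sequence is strictly decreasing, has sum $1$, and satisfies $\sum_{j\le\ell}(\vartheta_j-\vartheta_{\ell+1})=c_\ell$. Obtain $\boldsymbol\Theta$ from it by exchanging coordinates $2i$ and $2i+1$ with probability $1/2$, independently for $i\ge1$. Let $Y$ be Pareto($1$) and independent of $\boldsymbol\Theta$. By Lemma 1, $S(Y\boldsymbol\Theta/t)$ consists of the $\ell$ largest coordinates exactly when $c_{\ell-1}<t/Y\le c_\ell$.

Let $d'$ be the largest odd integer not above $d_n$, and let $\mathbf X$ keep the first $d'$ coordinates of $Y\boldsymbol\Theta$. Then $\mathbf X$ is regularly varying and (4.2) holds. With $\sigma=\sum_{j\le d'}\vartheta_j\le1$, we have for $\ell<d'$ and $u_n\ge1$
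$$
\mathbb P(|S_t|>\ell\mid|\mathbf X|>u_n)=(1-c_\ell/\sigma)/t\le H(\ell),
$$
and this probability vanishes for $\ell\ge d'$. We take $\mathcal B=\{\{1,\dots,2i\}:i\ge1\}$ and write $G(t)=G(t,\mathcal B)$.

**2. Increments of the limit.** Let $t/s\ge1+1/L_r$. The variable $t/Y$ is uniform on $(0,t)$. With probability $h_r/(2t)$ it lies in an interval $(c_{2i-1},c_{2i}]$ with $2i>L_r$, and then $s/Y\le c_{2i-1}$. For such $Y$, membership in $\mathcal B$ at $t$ is decided by the $i$-th exchange, while membership at $s$ is independent of that exchange. Hence
$$
\mathbb E(G(s)-G(t))^2\ge h_r/(4\tau).
$$

**3. Unboundedness.** Consider the points $t=1+2\tau\sum_{r=r_0}^{r_1}j_r/L_r$ with integer digits $0\le j_r<L_r^{1/4}$. Fix $r_0$ large. Then all these points lie in $I$, and two of them whose digits first differ at rank $r$ are at distance at least $\tau/L_r$.

With independent standard normal variables $\zeta$ indexed by strings of digits, put
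$$
G'(t)=\sum_{r=r_0}^{r_1}\sqrt{(h_r-h_{r+1})/(8\tau)}\ \zeta_{j_{r_0},\dots,j_r}.
$$
By Step 2, the $L^2$-increments of $G'$ are at most those of $G$. Sudakov–Fernique and a greedy choice of the digits give
$$
\mathbb E\max G\ge\mathbb E\max G'\ge c\sum_{r=r_0}^{r_1}2^{r/2}\sqrt{h_r-h_{r+1}}\to\infty,\qquad r_1\to\infty .
$$
The variances of $G$ are at most $1$, so by concentration these maxima tend to infinity in probability. The finite-dimensional convergence from Step 1 of Section S.6 concludes. ∎

## S.8 Proof of Theorem 4

Write $u=u_n\to\infty$, $m=m_n(1,\beta)$, $\nu=|\beta|$, $\kappa=\nu\alpha$ and $\gamma=(\nu-1)\alpha$. Constants may now depend on $d$, $\alpha$ and $\tau$.

**1. Covariances.** Let $U=\min_{j\in\beta}X_j$ and $M=\max_{j\notin\beta}X_j$, with $M=0$ if $\nu=d$. By lack of memory of the exponential variables $\log X_j$,
$$
a_\beta(\mathbf X)=UR,\qquad b_\beta(\mathbf X)=U(R+\nu)-\nu M .
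$$
Here $U,R,M$ are independent, $U$ is Pareto($\kappa$), and $R$ is a sum of $\nu-1$ independent copies of $X_1-1$. The variable $(u/U)^\kappa$ is uniform on $(0,u^\kappa)$. Up to a null event, $S_t=\beta$ exactly when it belongs to
$$
E_t=\Big(\Big(\frac Rt\Big)^\kappa,\ \Big(\frac{R+\nu}{t+\nu M/u}\Big)^\kappa\Big].
$$
By monotone convergence, for $s\le t$ and as $u$ increases to infinity,
$$
u^\kappa\,\mathbb P(S_s=S_t=\beta)\ \uparrow\ \Gamma(s,t):=\mathbb E\Big[\Big(\frac{R+\nu}t\Big)^\kappa-\Big(\frac Rs\Big)^\kappa\Big]_+ . \tag{S.9}
$$
For $s<t$ the integrand vanishes for large $R$, so $\Gamma(s,t)<\infty$. Also $(R+\nu)^\kappa-R^\kappa\asymp(R+\nu)^{\kappa-1}$. Thus $\Gamma(t,t)$ is finite if and only if $\kappa-1<\alpha$, that is, $\gamma<1$.

The monotonicity in (S.9) gives $m_n(t,\beta)\ge t^{-\kappa}m\to\infty$, so Lindeberg's theorem applies to $\widetilde Z_n$. If $\gamma\ge1$, the correlations at distinct thresholds tend to zero. This proves the last assertion and excludes a continuous limit.

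Assume from now on that $\gamma<1$. The finite-dimensional limits are then as stated, $m\asymp nu^{-\kappa}$, and $m_n(t,\beta)/m\to t^{-\kappa}$ uniformly on $I$. It remains to decide when the process $Z_n$ of Section 3 is asymptotically equicontinuous.

Fix $0<\eta<1-\gamma$. The interval $E_t$ has length at most $C(R+\nu)^{\kappa-1}$, and its endpoints are Lipschitz in $t$ with constant $\kappa(R+\nu)^\kappa$. So $E_s\triangle E_t$ has length at most $C(R+\nu)^{\kappa-1+\eta}|s-t|^\eta$, which is integrable. Hence
$$
n\mathbb P(\{S_s=\beta\}\triangle\{S_t=\beta\})\le C_1m|s-t|^\eta . \tag{S.10}
$$

**2. Sufficiency.** Let $\mathcal G_r$ be the regular grid cutting $I$ into $L_r$ cells, and let $\pi_rt$ be its largest point not above $t$. Let $r_0$ be the first $r$ with $L_r^{\eta/2}\ge C_1\tau m$. Then $\log|\mathcal G_{r_0}|=O(\log m)$. By (S.10), Dudley's bound and Lemma 3, $Z_n$ is asymptotically equicontinuous on $\mathcal G_{r_0}$.

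Let $r_1$ be the first $r\ge r_0$ with $L_r^{1/2}\ge2\kappa\tau n$, so that $r_1=O(\log\log n)$. For $r_0\le r<r_1$ there are at most $2L_r^2$ pairs $(\pi_rt,\pi_{r+1}t)$. By (S.10), the number of observations in $\beta$ at exactly one point of a given pair is binomial with mean at most $L_r^{-\eta/2}$.

The density of $\log U$ is at most $\kappa$. Conditioning on $(R,M)$ shows that each of $a_\be(\mathbf X)/u$ and $b_\beta(\mathbf X)/u$ falls in a given cell of $\mathcal G_{r_1}$ with probability at most $\kappa\tau/L_{r_1}$. So the number of observations entering or leaving $\beta$ in that cell is binomial with mean at most $L_{r_1}^{-\eta/2}$.

A binomial variable with mean $\mu$ reaches $K$ with probability at most $\mu^K$. With $K=\lceil6/\eta\rceil$, all the above counts are below $K$ outside an event of probability at most $\sum_{r\ge r_0}2/L_r\to0$. Summing along the chain gives, with probability tending to one,
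$$
\sup_t|Z_n(t)-Z_n(\pi_{r_0}t)|\le C\log\log n/\sqrt m .
$$
This proves sufficiency.

**3. Necessity.** Suppose that $m=O((\log\log n)^2)$ along a subsequence, so that $\log\log u\sim\log\log n$. Put $h_0=1/\log u$ and $h_{i+1}=h_i^{2/\gamma}$. The largest $D$ with $uh_D\ge4$ satisfies $D\sim\log\log n/\log(2/\gamma)$.

For $1\le i\le D$, say that an observation has *type* $i$ if $M\le2$ and $uh_i\le U\le2uh_i$. Its interval $(a_\beta/u,\,b_\beta/u)$ then has length $\nu(U-M)/u\in[h_i,2\nu h_i]$.

Conditioning on all but one summand of $R$ shows that its density is at least $cy^{-\alpha-1}$ for $y\ge1$. So the expected number of observations of type $i$ with $a_\beta/u$ in a given subinterval of $I$ of length $\delta$ is at least
$$
c\,n(uh_i)^{-\kappa}h_i^\alpha\,\delta\ge c\,h_i^{-\gamma}\delta .
$$

For $0\le i<D$, consider consecutive open windows of length $h_i/4$ in $I$. A given window contains no left endpoint of type $i+1$ with probability at most $e^{-c/h_i}$. Since $\sum_i(4\tau/h_i)e^{-c/h_i}\to0$, with probability tending to one every window at every level contains one.

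On this event, every open subinterval of $I$ of length at least $h_i$ strictly contains the interval of an observation of type $i+1$. Indeed, its initial part of length $h_i/2$ contains a window, and $2\nu h_{i+1}<h_i/2$ for large $n$. Starting from $(1,1+h_0)$, we obtain $D$ strictly nested intervals. They belong to distinct observations, none of which is counted at $t=1$.

By (S.10) and $mh_0^\eta\to0$, with probability tending to one every observation counted at $1$ is also counted at $1+h_0$, and hence in between. Likewise $m_n(t,\beta)-m\to0$ uniformly on $[1,1+h_0]$. At a point $t$ of the innermost interval we thus have $T_n(t,\beta)\ge T_n(1,\beta)+D$, so
$$
Z_n(t)-Z_n(1)\ge cD/\sqrt m .
$$
The right side is bounded away from zero while $h_0\to0$. Hence $Z_n$ is not asymptotically equicontinuous. ∎
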